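# Haar Wavelet Tracking in Any Dimension with Fast Updates and Almost-Linear Query Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haar wavelet synopses are a standard summary of multi-dimensional data streams. The turnstile algorithms with the fastest queries sketch the wavelet coefficients, so one update to an array over $[N]^d$ triggers $(\log N+1)^d$ sketch updates under the standard decomposition. Sketching the data itself makes updates cheap, but testing candidate coefficients one at a time then takes time quadratic in the sketch size.

We show that both costs can be avoided. Suppose the best $B$-term representation holds at least an $\eta$ fraction of the energy. Put $K=\lceil 2B/(\epsilon^2\eta)\rceil$ and $m=d\log N$. For every integer $q\ge1$, we give a linear sketch that, with constant probability, returns a $B$-term representation capturing a $1-\epsilon$ fraction of the optimal energy. It uses $\tilde O(Km)$ words, $\tilde O(m)$ time per update and $\tilde O(K^{1+1/q}m^4)$ time per query. Here a word holds an array index, and $\tilde O$ hides a factor $(\log Km)^{O(q)}$. The bounds hold for the standard and non-standard decompositions in every dimension.

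## 1 Introduction

Records in a data stream usually carry several attributes. A flow record, for instance, has addresses, ports, a protocol and a size. The joint distribution of $d$ such attributes is an array with $N^d$ cells, far too many to store. Its $B$ largest Haar coefficients often summarize it well. An algorithm that tracks these coefficients under insertions and deletions is judged by its space, its time per update, and its time to report the summary.

Cormode, Garofalakis and Sacharidis [8] addressed all three costs with the Group-Count Sketch (GCS). Assume the best $B$ coefficients hold an $\eta$ fraction of the energy, and write $k=\lceil 2B/(\epsilon\eta)\rceil$ and $m=d\log N$. Their main theorem recovers a $(1-\epsilon)\eta$ fraction of the energy with probability $1-\delta$. Its space and query time are $O(k^3m\log(km/\delta))$, and its update time is $O(d\log^{d+1}N\cdot\log(km/\delta))$.

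Later heavy-hitter sketches [15, 18] can replace the GCS and make the space and query time nearly linear in $B$. The update time remains exponential in $d$, because each update is first expanded into all the coefficients it affects.

The alternative is to sketch the data directly, as Gilbert et al. [11] do in one dimension. However, the sketch of a wavelet is then generally a dense vector. Estimating one coefficient reads a whole table, so testing $K$ candidates against a table of size $K$ costs about $K^2$ operations.

**Our Contributions.** We remove the exponential update cost without incurring the quadratic query cost.

- We give a data-domain synopsis with $\tilde O(K)$ words and $\tilde O(1)$ update time that answers *batch* queries. It estimates any $K$ prescribed Haar coefficients of a vector $b$, each within $\|b\|/\sqrt K$, in total time $\tilde O(K^{1+1/q}m^3)$ (Theorem 2).
- We use it to find all large coefficients (Theorem 3). Under the energy assumption of [8], this yields a near-optimal $B$-term representation with update time $\tilde O(d\log N)$, space nearly linear in $B$, and query time growing as $B^{1+1/q}$ (Theorem 4).

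These bounds are for constant failure probability, and $\tilde O$ hides $(\log Km)^{O(q)}$. To our knowledge, no earlier algorithm combines update time polylogarithmic in the domain size $N^d$, for unbounded $d$, with query time subquadratic in $B$. Section 5 compares the bounds, including the respects in which earlier methods remain better.

## 2 Preliminaries

### 2.1 Stream Model and Sketches

Let $N=2^L$ and $m=dL\ge2$. Logarithms are base 2 and norms are Euclidean. The data vector $a$ is indexed by $\mathbb F_2^m$, and an update adds a positive or negative integer to one entry. The stream does not depend on the algorithm's random choices, and guarantees are per query. A machine word holds an index, an address or a counter. Queries use unit-cost real arithmetic.

We fix an integer $q\ge1$. In a statement with size parameter $K\ge2$, the notation $\tilde O$ hides a factor $(\log Km)^{O(q)}$, with absolute implied constants.

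**Sign Functions.** Let $m'$ be the least number of the form $2\cdot3^j$ with $m'\ge m$. Embed bit strings in the field $\mathbb F_2[X]/(X^{m'}+X^{m'/2}+1)$ [16]. Let $\mathcal Q$ be the linear space of functions
$$Q(z)=\alpha_0+\alpha_1\cdot z+\alpha_2\cdot z^3,$$
where the dot is the inner product of bit vectors modulo 2. Each $Q$ has degree at most two in the bits of $z$. For uniform $Q\in\mathcal Q$, the signs $(-1)^{Q(z)}$ are uniform and four-wise independent [2]. A *random sign function* always means one of this form.

Evaluating $Q$ takes $O(\log^2m)$ word operations. To multiply field elements, split each operand by bit position modulo $\lceil\log(m'+1)\rceil$ and multiply the pieces as integers, so that carries do not interfere.

**Hashed Sketches.** Let $c$ be a power of two, $h$ a uniformly random linear map into $\mathbb F_2^{\log c}$, and $\sigma$ an independent random sign function. The Count-Sketch $C$ is given by $(Cx)[i]=\sum_{z:h(z)=i}\sigma(z)x(z)$.

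**Theorem 1 ([3, 6, 7]).** *For fixed $u,x$, we have $\mathbb E[\langle Cu,Cx\rangle\mid h]=\langle u,x\rangle$ and $\operatorname{Var}\langle Cu,Cx\rangle\le2\|u\|^2\|x\|^2/c$.*

Indeed, the error is $\sum_{z<z'}\mathbf 1[h(z)=h(z')]\,\sigma(z)\sigma(z')\,(u(z)x(z')+u(z')x(z))$. Its terms have mean zero given $h$ and are uncorrelated, and each collision has probability $1/c$.

### 2.2 Haar Wavelets as Labels

Associate unit vectors with two *digits* and two *signs*:
$$\mathtt 0=(1,0),\qquad \mathtt 1=(0,1),\qquad {+}=(1,1)/\sqrt2,\qquad {-}=(1,-1)/\sqrt2 .$$
A *label* is a string of these letters, identified with their tensor product. Its *pattern* is the set of positions that hold digits. A label is *simple* if all its digits precede all its signs. Simple labels of length $\ell$ have $\ell+1$ possible patterns.

With the most significant bit first, the orthonormal Haar basis on $\ell$ bits is
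$$\mathcal H_\ell=\{+^\ell\}\cup\{p\,{-}\,{+}^{\ell-1-|p|}: p\text{ a digit string},\ |p|<\ell\}.$$
The *standard* $d$-dimensional basis consists of all concatenations of $d$ labels from $\mathcal H_L$.

For the *non-standard* basis, interleave the bits: list the first bits of all $d$ coordinates, then the second bits, and so on. The basis then consists of $+^m$ and the labels $p\,\chi\,{+}^{m-|p|-d}$. Here $p$ is a digit string with $|p|\in\{0,d,\dots,m-d\}$, and $\chi\ne+^d$ is a string of $d$ signs.

To form a *product family*, divide the bit positions into intervals called *fields*, choose an orthonormal set of simple labels for each field, and take all concatenations. A product family is orthonormal.

**Lemma 1.** *For either Haar basis and each $1\le t\le m$, the length-$t$ prefixes of basis labels lie in at most three product families over the same fields.*

*Proof.* In the standard case write $t=jL+\ell$ with $1\le\ell\le L$. Use $j$ fields carrying $\mathcal H_L$, and a last field carrying either $\mathcal H_\ell$ or all digit strings.

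In the non-standard case use a single field, and write $t=jd+\ell$ with $1\le\ell\le d$. A prefix is a digit string, or $jd$ digits followed by $\ell$ signs, or a non-standard basis label of length $jd$ followed by $+^\ell$. Each of these three sets is orthonormal and consists of simple labels. ∎

## 3 Problem Formulation and Overview of Approach

Fix one of the two bases. Let $w_u=\langle u,a\rangle$, and let $\mathrm{Opt}$ be the sum of the $B$ largest values $w_u^2$. The best $B$-term representation has squared error $\|a\|^2-\mathrm{Opt}$. Following [8, 11], we assume $\mathrm{Opt}\ge\eta\|a\|^2$ for a given $\eta$. We seek $\hat a$ with at most $B$ terms such that
$$\|a-\hat a\|^2\le\|a\|^2-(1-\epsilon)\,\mathrm{Opt}.\tag{1}$$

A search over label prefixes reduces this task to batch queries: estimate $\langle u,b\rangle$ for $K$ labels $u$ from a product family. The difficulty is that the labels are known only after the stream has passed, and they may have $K$ different patterns.

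**Our Approach.** Three ideas let the labels share the work.

– *Shaping the sketch to the query.* Suppose the labels are all concatenations of $\sqrt K$ left halves with $\sqrt K$ right halves. Hash the two halves of each index separately, into a $\sqrt K\times\sqrt K$ table. All estimates then follow from two matrix products, in time about $K^{3/2}$. With more blocks the exponent approaches 1. A general query set is split into parts, each suited to some shape of table.

– *Using few shapes.* Every shape must be maintained in advance. We distribute the fields at random among $O(\log^4Km)$ groups and cut only between groups. This leaves $\tilde O(1)$ shapes. The query set may branch heavily within a single group, but we show that few patterns then occur there. Labels with a common pattern can be evaluated together by fast transforms.

– *Recognizing accurate estimates.* A table with few buckets per block is accurate only on average over the labels. We add a little noise, which makes the variance of each estimate detectable from a few samples. We accept the labels with small variance and pass the others to a fresh round.

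## 4 Our Solution: Shaped Sketches and Batch Queries

Until the end of the proof of Theorem 2, fix $K\ge2$, fields on $t\le m$ bit positions, and a streamed vector $b$ indexed by $\mathbb F_2^t$.

**Sketching One Block.** Let $Z$ be a set of positions. A *block sketch* of size $c$ maps a vector $x$ indexed by $\mathbb F_2^Z$ to
$$Sx=(Cx,\langle g,x\rangle)\in\mathbb R^{c+1},$$
where $g$ is a further independent random sign function. The *decoding vector* of a label $u$ on $Z$ is $D(u)=(Cu,c^{-1/2})$. Thus $\langle D(u),Sx\rangle=\langle f,x\rangle$, where $f=C^{\mathsf T}Cu+g/\sqrt c$. Put $\Gamma=uu^{\mathsf T}+I/c$.

**Lemma 2.** *We have $\mathbb E[f\mid h]=u$. For every $x$,*
$$\mathbb E\langle f,x\rangle^2\le3\,x^{\mathsf T}\Gamma x\qquad\text{and}\qquad \mathbb E|\langle f,x\rangle|\ge\tfrac14\sqrt{x^{\mathsf T}\Gamma x}.$$

*Proof.* The first two claims follow from Theorem 1, since $X=\langle g,x\rangle$ is independent of $C$ with mean zero and variance $\|x\|^2$.

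Four-wise independence gives $\mathbb EX^4\le3\|x\|^4$, so Hölder's inequality gives $\mathbb E|X|\ge\|x\|/\sqrt3$. Let $\mu=\mathbb E|\langle f,x\rangle|$. By Jensen's inequality, $\mu\ge|\langle u,x\rangle|$. Applying Jensen's inequality conditionally on $g$ gives
$$\mu\ge\mathbb E\bigl|\langle u,x\rangle+X/\sqrt c\bigr|\ge\|x\|/\sqrt{3c}-\mu .$$
Hence $x^{\mathsf T}\Gamma x=\langle u,x\rangle^2+\|x\|^2/c\le13\mu^2$. ∎

The next lemma is the reason for using linear hashing and quadratic signs.

**Lemma 3.** *Fix $C$ and $y\in\mathbb R^c$. For at most $c$ labels $u$ with a common pattern, all values $\langle Cu,y\rangle$ can be computed in time $c\,m^2\operatorname{polylog}(cm)$.*

*Proof.* Let $\sigma=(-1)^Q$. The form $\beta(z,z')=Q(z+z')+Q(z)+Q(z')+Q(0)$ is bilinear and alternating. Let $E$ be the space of bit vectors supported on the sign positions, and let $\varphi(z)=Q(z)+Q(0)$. Let $p$ hold the digits of $u$, with zeros elsewhere. Since $Q(p+z)=Q(p)+\varphi(z)+\beta(p,z)$,
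$$\langle Cu,y\rangle=\frac{(-1)^{Q(p)}}{\sqrt{|E|}}\sum_{z\in E}(-1)^{\varphi(z)+\lambda(z)}\,y[h(p)+h(z)]\tag{2}$$
for a linear functional $\lambda$ determined by $u$.

We first decompose $E$ in a way that does not depend on $u$. Orthogonal complements are taken in $E$ with respect to $\beta$. Let $A=E\cap\ker h$ and $A_0=A\cap A^\perp$, and write $A=A_0\oplus A_1$. The form $\beta$ is nondegenerate on $A_1$, so $E=A_1\oplus A_1^\perp$ and $A\cap A_1^\perp=A_0$. Write $A_1^\perp=A_0\oplus W$. Then $h$ is injective on $W$. For $z_1\in A_1$, $z_0\in A_0$ and $x\in W$,
$$\varphi(z_1+z_0+x)=\varphi(z_1)+\varphi(z_0)+\varphi(x)+\beta(z_0,x).$$

Let $W_0=W\cap A_0^\perp$, and fix a complement $F$ of $h(W_0)$ in $\mathbb F_2^{\log c}$. For every $i\in F$, precompute the Walsh–Hadamard transform of the function
$$x\mapsto(-1)^{\varphi(x)}y[i+h(x)],\qquad x\in W_0 .$$
These transforms have $|F||W_0|=c$ entries in total.

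Now evaluate (2) for a given label. The sum over $z_1$ is a separate factor. In a symplectic basis of $A_1$, it is a product of at most $m/2$ sums of four terms each.

Since $\varphi$ is linear on $A_0$, the sum over $z_0$ equals $|A_0|$ if $\beta(\cdot,x)=\varphi+\lambda$ on $A_0$, and is zero otherwise. If no $x\in W$ satisfies this linear condition, then (2) vanishes. Otherwise the solutions form a coset $x_0+W_0$, and we choose its representative so that $i=h(p)+h(x_0)\in F$. The remaining sum is
$$(-1)^{\varphi(x_0)+\lambda(x_0)}\sum_{x\in W_0}(-1)^{\lambda(x)+\beta(x_0,x)}\,(-1)^{\varphi(x)}y[i+h(x)].$$
This is a precomputed entry times a known sign.

The decomposition, the symplectic basis, and the linear systems for one label each take $O(m^2)$ operations on $m$-bit vectors by elimination. The transforms take $O(c\log c)$ additions and $O(c)$ evaluations of $\varphi$ and $h$. ∎

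**Tables.** A *shape* is a partition of the positions into blocks $Z_1,\dots,Z_s$, each a union of fields, together with sizes $c_1,\dots,c_s$ that are powers of two. Empty blocks are allowed. Write $c=\prod_jc_j$ and $u=u_1\otimes\dots\otimes u_s$.

A *table* of this shape, with multiplicity $M$ (a power of two), represents the $M$ arrays
$$T^\omega=(S_1^\omega\otimes\dots\otimes S_s^\omega)\,b,\qquad\omega\in\mathbb F_2^{\log M}.$$
Here $S_j^\omega$ is a block sketch of size $c_j$ on $Z_j$, and different blocks are independent. The map $h_j$ is shared by all $\omega$. Each of the two sign functions of block $j$ has exponent
$$Q^\omega=Q_0+\textstyle\sum_i\omega_iQ_i,$$
with its own independent uniform $Q_0,\dots,Q_{\log M}\in\mathcal Q$. For $\omega\ne\omega'$, the pair $(Q^\omega,Q^\omega+Q^{\omega'})$ is uniform on $\mathcal Q^2$. Hence, given the maps $h_j$, the $M$ sketches are pairwise independent.

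We store the arrays in transformed form, as one array $\hat T$ satisfying
$$T^\omega[i]=\textstyle\sum_e(-1)^{\omega\cdot e}\,\hat T[i,e].$$
An update affects two rows of each block sketch, and hence $2^s$ cells $i$. Its sign in cell $i$ has the form $(-1)^{e_0+\omega\cdot e}$, so it suffices to add $(-1)^{e_0}$ times the update value to $\hat T[i,e]$. A table therefore has at most $2^scM$ counters, and an update changes only $2^s$ of them.

Below we always have $s<2q$ and $cM=\tilde O(K)$. A table then takes $\tilde O(K)$ words, including its seeds, and $\tilde O(1)$ time per update.

For a label $u$ define
$$Y_u^\omega=\Bigl\langle\bigotimes_jD_j^\omega(u_j),\,T^\omega\Bigr\rangle,\qquad Y_u=Y_u^0,\qquad \bar Y_u=\frac1M\sum_\omega Y_u^\omega,$$
$$v_u=b^{\mathsf T}\Bigl(\bigotimes_j\bigl(u_ju_j^{\mathsf T}+I/c_j\bigr)\Bigr)b .$$

**Lemma 4.** *We have $\mathbb EY_u^2\le3^sv_u$, $\ \mathbb E|Y_u|\ge4^{-s}\sqrt{v_u}$, and $\mathbb E(\bar Y_u-\langle u,b\rangle)^2\le3^sv_u/M$.*

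*Proof.* We can write $Y_u=\langle f_1\otimes\dots\otimes f_s,b\rangle$ with independent $f_j$ as in Lemma 2. Tensor products preserve the order on positive semidefinite matrices, which gives the first bound.

For the second, let $f,f'$ be independent. Suppose that $\mathbb E|\langle f,x\rangle|\ge\alpha\|\Gamma^{1/2}x\|$ for all $x$, and that $f'$ satisfies the same with $\alpha',\Gamma'$. For any matrix $X$,
$$\mathbb E|f^{\mathsf T}Xf'|\ge\alpha\,\mathbb E\|\Gamma^{1/2}Xf'\|\ge\alpha\Bigl(\sum_i\bigl(\mathbb E|(\Gamma^{1/2}Xf')_i|\bigr)^2\Bigr)^{1/2}\ge\alpha\alpha'\,\|\Gamma^{1/2}X\Gamma'^{1/2}\|_F .$$
The middle step is Jensen's inequality for the vector of absolute values. So $f\otimes f'$ has the same property with $\alpha\alpha'$ and $\Gamma\otimes\Gamma'$, and induction gives the second bound.

Given the maps $h_j$, the variables $Y_u^\omega$ are pairwise independent with mean $\langle u,b\rangle$. Their errors are therefore uncorrelated, which gives the third bound. ∎

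Let $U$ be a subset of a product family. Its *trie* has the distinct tuples $(u_1,\dots,u_j)$, $u\in U$, as nodes of depth $j$. We say that $U$ *fits the shape with $\pi$ patterns* if every node of depth $j-1$ has at most $c_j$ children, and the labels $u_j$ of those children have at most $\pi$ patterns.

**Lemma 5.** *If $U$ fits the shape with $\pi$ patterns, then $\sum_{u\in U}v_u\le2^s\|b\|^2$. Moreover, all $Y_u$ and $\bar Y_u$ with $u\in U$ can be computed in time $\tilde O(K\pi m^2)$.*

*Proof.* Expanding the tensor product gives
$$v_u=\sum_{J\subseteq\{1,\dots,s\}}\frac{\|\Pi_{u,J}\,b\|^2}{\prod_{j\in J}c_j},$$
where $\Pi_{u,J}$ acts as $u_ju_j^{\mathsf T}$ on blocks $j\notin J$ and as the identity on the others. Fix $J$. Distinct tuples $(u_j)_{j\notin J}$ differ in some field, so their projections are mutually orthogonal. By descending the trie, we see that each tuple is shared by at most $\prod_{j\in J}c_j$ labels of $U$. Thus each $J$ contributes at most $\|b\|^2$ to $\sum_uv_u$.

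For the computation, recover all $T^\omega$ by fast Walsh–Hadamard transforms. For each $\omega$, traverse the trie. At a node $(u_1,\dots,u_{j-1})$, keep the contraction of $T^\omega$ with the first $j-1$ decoding vectors. This array has $\prod_{i>j}(c_i+1)$ fibers along axis $j$.

To obtain the arrays of the node's children, apply Lemma 3 once per fiber and pattern, and add the term from the extra row. Depth $j-1$ has at most $c_1\cdots c_{j-1}$ nodes, so it costs $2^sc\,\pi m^2\operatorname{polylog}(cm)$ in total. Summing over the $s$ depths and the $M$ values of $\omega$ gives the bound. ∎

**Choosing the Shapes.** Put
$$r^*=\lceil\log m\rceil,\qquad \Delta=\lceil\log(K(r^*+1))\rceil+3,\qquad H=2(r^*+1)\Delta^2 .$$
A *random grouping* gives each field a *scale* in $\{0,\dots,r^*\}$, with $\Pr[\text{scale}\le r]=2^{r-r^*}$, and a uniform *color* in $\{1,\dots,H\}$. All choices are independent. Fields with equal scale and color form a *group*. We order the $G=(r^*+1)H=O(\log^4Km)$ groups first by scale and then by color.

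Let $V$ be a fixed set of at most $K$ labels from a product family. The *$r$-leader* of $u\in V$ is the lexicographically first label of $V$ that agrees with $u$ on all fields of scale less than $r$. Call $u$ *tame* if, for every $r$, it differs from its $r$-leader in at most one field of each group of scale $r$.

**Lemma 6.** *Each $u\in V$ is tame with probability at least $1/2$.*

*Proof.* Fix $r$ and $u'\in V$, and consider the fields in which $u$ and $u'$ differ. We bound the probability that none of them has scale less than $r$ while at least $\Delta$ have scale $r$.

For $r=0$ this probability is at most $\binom m\Delta m^{-\Delta}\le1/\Delta!\le2^{1-\Delta}$. For $r\ge1$, condition on which of these fields have scale at most $r$. Each of those has scale exactly $r$ with probability $1/2$, independently, so the probability is at most $2^{-\Delta}$.

A union bound over $r$ and $u'$ costs at most $(r^*+1)K2^{1-\Delta}\le1/4$. Outside this event, for every $r$, the label $u$ differs from its $r$-leader in fewer than $\Delta$ fields of scale $r$. Leaders do not depend on colors. So the probability that two such fields of the same scale share a color is at most $(r^*+1)\Delta^2/(2H)=1/4$. ∎

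Call a shape *admissible* if its blocks are $s\le2q-1$ consecutive intervals of groups, each $c_j<2K$, and $c\le2^sK$. The number $P$ of admissible shapes is at most $(G(\log K+2)+1)^{2q}=\tilde O(1)$.

**Lemma 7.** *Suppose the set $V'$ of tame labels is nonempty. In time $\tilde O(Km)$ we can find an admissible shape with $c\le2^s|V'|$, and a set $U\subseteq V'$ with $|U|\ge|V'|/P$ that fits it with $\max(2K^{1/q},m+1)$ patterns.*

*Proof.* Let $\rho=K^{1/q}$. For $u\in V'$, let $n_u(i)$ count the labels of $V'$ that agree with $u$ on the first $i$ groups. This count is nonincreasing, with $n_u(0)=|V'|$ and $n_u(G)=1$.

Assign a shape to $u$ as follows, starting from $i_0=0$.

1. Let $i\le G$ be the largest index with $n_u(i)\ge n_u(i_0)/\rho$.
2. If $i>i_0$, make groups $i_0+1,\dots,i$ a block, called a *run*.
3. If $i=G$, stop. Otherwise make group $i+1$ a block, called a *pivot*, and repeat with $i_0=i+1$.

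The size of a block is the factor by which $n_u$ drops across it, rounded up to a power of two.

After $p\ge1$ pivots we have $1\le n_u<K/\rho^p$, so $p\le q-1$. There are thus at most $2q-1$ blocks. The drops multiply to $|V'|$, so $c\le2^s|V'|$ and the shape is admissible. Let $U$ be a largest set of labels that receive the same shape. Then $|U|\ge|V'|/P$.

Consider a node of depth $j-1$ in the trie of $U$, and suppose $n$ labels of $V'$ extend it. Each child is extended by at least $n/c_j$ of them, and these sets are disjoint. So the node has at most $c_j$ children.

If block $j$ is a run for some label of $U$, then $c_j\le2\rho$, which bounds the number of patterns. Otherwise the block is a single group, say of scale $r$. All labels below the node agree on the fields of smaller scale, so they have the same $r$-leader. Within the block, each differs from that leader in at most one field. A field of length $\ell$ allows at most $\ell$ patterns other than the leader's. So at most $m+1$ patterns occur.

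The leaders and counts are found by sorting the labels group by group. Testing tameness takes $\tilde O(m)$ time per label. ∎

**The Synopsis.** We can now answer batch queries.

**Theorem 2.** *For given fields, $K\ge2$ and $0<\delta\le1/2$, there is a linear synopsis of $b$ with $\tilde O(K\log\frac1\delta)$ words and $\tilde O(\log\frac1\delta)$ update time that has the following property. Let $V$ be a set of at most $K$ labels from a product family over these fields, chosen independently of the synopsis. With probability at least $1-\delta$, the synopsis estimates every $\langle u,b\rangle$, $u\in V$, within $\|b\|/\sqrt K$. The total query time is $\tilde O(K(K^{1/q}+m)m^2\log\frac1\delta)$.*

*Proof.* It suffices to achieve failure probability $1/10$, and then take coordinatewise medians over $O(\log\frac1\delta)$ independent copies.

*Construction.* The synopsis has $R=\lceil4P\ln(20K)\rceil$ independent rounds. Each round has its own random grouping. For every admissible shape, it keeps $O(\log(KR))$ batches of $16\cdot48^s$ independent tables. Their multiplicity is the least power of two $M$ with
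$$cM\ge72\cdot576^s\,PK .$$
Since $c\le2^sK$, we have $cM\le144\cdot576^sPK=\tilde O(K)$. There are $\tilde O(1)$ tables in all, which gives the space and update bounds.

*Query.* A round acts on the labels that are still unanswered, with leaders and tameness defined relative to that set. If none is tame, it does nothing. Otherwise it proceeds as follows.

1. Find $U$ and a shape by Lemma 7, and evaluate that shape's tables on $U$ by Lemma 5.
2. For each $u\in U$, average $|Y_u|$ within each batch, and let $\mu_u$ be the median of these averages.
3. Answer the $\lceil|U|/2\rceil$ labels with the smallest $\mu_u$. The answer for $u$ is the median of $\bar Y_u$ over the tables.

Lemmas 5 and 7 give the query time.

*Progress.* By Lemmas 6 and 7, a round answers in expectation at least a $1/(4P)$ fraction of the remaining labels, whatever happened earlier. The expected number left after $R$ rounds is at most $K(1-1/(4P))^R\le1/20$. So all labels are answered with probability at least $19/20$.

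*Accuracy.* Condition on the earlier rounds and the current grouping. This fixes $U$, the shape and the numbers $v_u$, while the tables remain independent.

By Lemma 4, $\operatorname{Var}|Y_u|\le48^s(\mathbb E|Y_u|)^2$. By Chebyshev's inequality, a batch average lies in $[\frac12\mathbb E|Y_u|,\frac32\mathbb E|Y_u|]$ with probability at least $3/4$. A Chernoff bound and a union bound then show that, except with probability $1/(40R)$,
$$\tfrac12\,4^{-s}\sqrt{v_u}\le\mu_u\le\tfrac32\,3^{s/2}\sqrt{v_u}\qquad\text{for all }u\in U .$$

Assume this holds, and let $u$ be answered in this round. At least $|U|/2$ labels $u'\in U$ have $\mu_{u'}\ge\mu_u$, and each of them satisfies $v_u\le9\cdot48^sv_{u'}$. Summing over these $u'$ and using Lemma 5 gives
$$v_u\le18\cdot96^s\,\|b\|^2/|U|.\tag{3}$$

Lemma 7 gives $|U|\ge c/(2^sP)$. By Lemma 4, every $u\in U$ that satisfies (3) therefore has
$$\mathbb E(\bar Y_u-\langle u,b\rangle)^2\le\frac{18\cdot576^sP\,\|b\|^2}{cM}\le\frac{\|b\|^2}{4K}.$$
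The set of labels satisfying (3) is fixed by our conditioning. By Chebyshev and Chernoff bounds, all their medians are within $\|b\|/\sqrt K$ of the true values, except with probability $1/(40R)$.

Over all rounds, some answer is wrong with probability at most $1/20$. The total failure probability is at most $1/10$. ∎

**Hierarchical Search for Large Coefficients.** We now search the tree of label prefixes, in the manner of [8, 12, 13].

**Theorem 3.** *For either Haar basis, any integer $k\ge2$ and $0<\delta\le1/2$, there is a linear sketch of $a$ that returns at most $19200k$ basis labels. If $a\neq0$, then with probability at least $1-\delta$ these include every $u$ with $w_u^2\ge\|a\|^2/k$. The sketch uses $\tilde O(km\log\frac1\delta)$ words, $\tilde O(m\log\frac1\delta)$ update time and $\tilde O(k^{1+1/q}m^4\log\frac1\delta)$ query time.*

*Proof.* For a prefix $u$ of a basis label, define its energy as $\mathcal E(u)=\|(u^{\mathsf T}\otimes I)a\|^2$. Appending a letter contracts with a unit vector, so it cannot increase the energy. A full label has energy $w_u^2$. By Lemma 1, the energies of the prefixes of any one length sum to at most $3\|a\|^2$.

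Let $\theta=\|a\|/\sqrt k$ and $k'=19200k$. Call $u$ *heavy* if $\mathcal E(u)\ge\theta^2$, and *light* if $\mathcal E(u)<\theta^2/6400$. At most $k'$ prefixes of each length are not light.

For each length $t$, keep $10R'$ independent trials, where $R'=O(\log(km/\delta))$. A trial draws a random sign function $g$ on the last $m-t$ bits and sets
$$b(z)=\sum_{z'}a(z,z')g(z'),\qquad z\in\mathbb F_2^t .$$
It maintains the synopsis of Theorem 2 for $b$, with the fields of Lemma 1, size parameter $4k'$ and failure probability $1/300$. An update to $a$ is a single update to $b$.

The query keeps at most $k'$ prefixes of each length, starting from the empty prefix. The candidates of length $t$ are the one-letter extensions of the kept prefixes that are themselves prefixes of basis labels. There are at most $4k'$ of them. In each trial we estimate $\langle u,b\rangle$ for all candidates, using one batch query per family of Lemma 1. The *score* of $u$ is the $R'$-th largest absolute value among its estimates. We keep the $k'$ candidates of highest score, or all of them if there are fewer.

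The candidates are independent of the trials of length $t$. Since $\mathbb E\|b\|^2=\|a\|^2$, a trial has $\|b\|\le10\|a\|$ with probability at least $0.99$. So with probability at least $0.98$, all its estimates have error at most $10\|a\|/\sqrt{4k'}<\theta/8$.

Also, $\mathbb E\langle u,b\rangle^2=\mathcal E(u)$ and $\mathbb E\langle u,b\rangle^4\le3\mathcal E(u)^2$. This has two consequences.

- If $u$ is heavy, the Paley–Zygmund inequality gives $|\langle u,b\rangle|\ge\theta/2$ with probability at least $3/16$. Its estimate has magnitude at least $3\theta/8$ with probability at least $3/16-0.02>1/6$.
- If $u$ is light, Markov's inequality gives $|\langle u,b\rangle|\le\theta/8$ with probability at least $0.99$. Its estimate has magnitude above $\theta/4$ with probability at most $0.03$.

Apply Chernoff bounds and a union bound over the at most $4k'm$ candidates. With probability at least $1-\delta$, all heavy candidates score at least $3\theta/8$ and all light candidates score at most $\theta/4$. A heavy candidate can then be tied or outranked only by candidates that are not light, so it is kept. Since prefixes of heavy labels are heavy, induction on $t$ shows that every heavy basis label is returned.

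The costs are those of Theorem 2 multiplied by $O(mR')$. ∎

**Recovering the Wavelet Synopsis.** Our main result follows by estimating the coefficients on this list.

**Theorem 4.** *Let $B,q\ge1$ be integers, $0<\epsilon,\eta\le1$ and $0<\delta\le1/2$. Put $m=d\log N$, $k=\lceil2B/(\epsilon\eta)\rceil$ and $K=\lceil2B/(\epsilon^2\eta)\rceil$. Suppose a turnstile stream over $[N]^d$ defines a vector $a$ whose best $B$-term standard (or non-standard) Haar representation has energy $\mathrm{Opt}\ge\eta\|a\|^2$. There is a linear sketch that, with probability at least $1-\delta$, returns a representation $\hat a$ in that basis, with at most $B$ terms, that satisfies (1) and $\|\hat a\|^2\ge(1-\epsilon)\mathrm{Opt}$. Up to factors $(\log Km)^{O(q)}$, its costs are*
$$\text{space }(km+K)\log\tfrac1\delta,\qquad\text{update time }m\log\tfrac1\delta,\qquad\text{query time }K^{1+1/q}m^4\log\tfrac1\delta .$$

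*Proof.* Obtain a list from Theorem 3. Estimate its coefficients by $\hat w$, using an independent synopsis of $a$ from Theorem 2 with size parameter $19200K$. This is allowed because each Haar basis is itself a product family. Give each step failure probability $\delta/2$. Let $I$ index the $B$ estimates of largest magnitude, or the whole list if it is shorter. Return $\hat a=\sum_{u\in I}\hat w_uu$. The costs follow from the two theorems.

If $a=0$, all estimates vanish. Otherwise, suppose both steps succeed. Each estimate has error at most $\zeta=\|a\|/\sqrt{19200K}$, and $\zeta\sqrt B\le\frac\epsilon{10}\sqrt{\mathrm{Opt}}$.

Let $I^*$ consist of the optimal $B$ labels that appear on the list. Each missing label has energy below $\|a\|^2/k$, so
$$(1-\epsilon/2)\,\mathrm{Opt}\le\|w_{I^*}\|^2\le\mathrm{Opt}.$$
By the choice of $I$,
$$\|\hat w_I\|\ge\|\hat w_{I^*}\|\ge\|w_{I^*}\|-\zeta\sqrt B,\qquad\text{and hence}\qquad\|w_I\|\ge\|w_{I^*}\|-2\zeta\sqrt B .$$
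So both $\|\hat w_I\|^2$ and $\|w_I\|^2$ are at least $\|w_{I^*}\|^2-4\zeta\sqrt{B\,\mathrm{Opt}}\ge(1-0.9\epsilon)\mathrm{Opt}$. Finally,
$$\|a-\hat a\|^2=\|a\|^2-\|w_I\|^2+\|w_I-\hat w_I\|^2\le\|a\|^2-(1-0.9\epsilon-0.01\epsilon^2)\,\mathrm{Opt},$$
which implies (1). ∎

The parameter $q$ trades the query exponent against the hidden factor. With $q=\lceil\sqrt{\log K/\log\log(Km)}\,\rceil$, both $K^{1/q}$ and the hidden factor are $(Km)^{o(1)}$.

## 5 Comparison of Costs

Our results are analytical, and we have not implemented the algorithm. The table gives the costs for the standard decomposition, with constant $\delta$ and fixed $q$. Factors polynomial in $\log(Km)$ are omitted.

| Method | Space | Update time | Query time |
|---|---|---|---|
| GCS [8] | $k^3m$ | $m(\log N+1)^d$ | $k^3m$ |
| Heavy hitters [15, 18] and Count-Sketch [6], applied to the coefficients | $km+K$ | $m(\log N+1)^d$ | $K\operatorname{poly}(m)$ |
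| Theorem 4 | $km+K$ | $m$ | $K^{1+1/q}m^4$ |

For the non-standard decomposition, $2^d\log N$ replaces $(\log N+1)^d$.

In the standard case, our update bound is the smaller one whenever $(\log N+1)^d$ exceeds the hidden factor. For fixed $q$, this holds for all $K\le N^d$ once $d$ exceeds a constant. It also holds for $d=1$ when $N$ is large and $K$ is polylogarithmic in $N$.

The earlier methods keep some advantages. The sketches of [15, 18] have smaller logarithmic overheads and no factor $K^{1/q}$. They also bound their error by the energy outside the largest coefficients, so they need no assumption on $\eta$. Our guarantee, like that of [8], is relative to the total energy. Our query time also has a higher power of $m$ than that of the GCS.

## 6 Related Work

Gilbert et al. [11] tracked wavelets with data-domain AMS sketches [3], using second-order Reed–Muller signs to sum over ranges quickly. Our quadratic signs come from that work. A later algorithm [10] has all costs polynomial in $B$ and $\log N$ in one dimension. The GCS [8] moved the sketch to the wavelet domain and handled several dimensions. Meng et al. [17] obtained multi-dimensional tracking from range-summable Gaussian variables, again at cost $O(\log^dN)$. The tensor sketches of Ahle et al. [1] process a rank-one tensor, such as the standard transform of a single update, in time polynomial in $d$ but at least linear in the sketch length.

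Quadratic dependence on the sparsity also arises for the sparse Fourier transform in high dimensions. Bringmann et al. [5] give an almost quadratic algorithm for exactly sparse signals, and a conditional quadratic lower bound for high-precision batch evaluation. That bound concerns a different transform and a much finer precision than Theorem 2.

Several of our tools are adapted from other settings. Prefix search goes back to Goldreich and Levin [12] and to Kushilevitz and Mansour [13]. Storing many product measurements in transformed form is the convolution idea of Pagh [19], and contracting one axis at a time follows Yates [20]. Lemma 3 uses the classical evaluation of quadratic sums over $\mathbb F_2$, also familiar from stabilizer states [9]. Splitting a set of tuples into nearly regular parts appears in [4], and sampling coordinates at geometric rates in [14]. The contribution here is the batch estimator built from these tools: the variance bound for fitted shapes, the small family of shapes that serves every query set, and the selection of accurate estimates.

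## 7 Conclusions

When the best $B$ coefficients hold a known fraction of the energy, a Haar synopsis can be tracked in any dimension with update time $\tilde O(d\log N)$ and query time growing as $B^{1+1/q}$. The main step is to estimate many coefficients together from a sketch of the untransformed data.

Two questions remain open. The first is whether the factor $K^{1/q}$ can be removed while the update time stays polylogarithmic in the domain size. The second is whether the same costs allow an error bound relative to the optimal residual, which would remove the assumption on $\eta$.
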